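# Inference with Minimal Bridge Functions by Rescaling: From Singular to Regular GMM

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbens, Kallus and Mao (2021) estimate a counterfactual mean in a short panel by ridge-penalized GMM. Their main theorem shows that the estimator is asymptotically linear even though the bridge function behind it is not identified. We give a short proof. Stretching the unidentified directions by the inverse square root of the penalty gives the normal matrix an invertible limit, and the expansion then follows as it does for ordinary GMM. The same step yields the convergence rate of the bridge coefficients and the validity of the confidence intervals, using only second moments. We also sharpen the remainder and make two necessary corrections to the printed statement.

## 1 Introduction

In a linear factor model for panel data, a suitable combination of pre-treatment outcomes can stand in for a missing counterfactual outcome. Such a combination is called a *bridge function*. When there are more pre-treatment periods than confounders, bridge functions are not unique, and the moment equations that define them have a rank-deficient Jacobian. Imbens, Kallus and Mao (2021), henceforth IKM, select one by adding a vanishing ridge penalty $\lambda$ to the generalized method of moments (GMM) objective. Their main result, Theorem 2 in their paper, is an asymptotically linear expansion for the resulting estimator of the counterfactual mean.

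The difficulty is that the estimator inverts a matrix whose limit is singular. In this paper, we remove the singularity by a change of units. We multiply the null directions of the Jacobian by $\lambda^{-1/2}$. In those directions the penalty becomes the identity, while the sampling noise in the Jacobian becomes $O_p((N\lambda)^{-1/2})$. When $N\lambda\to\infty$, the rescaled matrix therefore has an invertible limit. The only perturbation result we need is that inversion is Lipschitz near an invertible matrix. A few further lines cover the case of bounded $N\lambda$.

Our statement differs from the printed one in two respects. The influence function has the opposite sign, and the remainder includes the estimation errors of the Jacobian and the weighting matrix. We show by example that the printed statement is false without these changes. Neither affects the limiting distribution or the confidence intervals.

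Section 2 gives the model, illustrates the idea, and reviews earlier work. Section 3 treats identification, and Section 4 treats estimation and inference. Section 5 discusses the remainder, and Section 6 concludes. Theorems 1–4 are numbered as in IKM. All proofs are in the appendix, and none relies on a result from their paper.

## 2 Problem Setup

We observe $N$ i.i.d. units over the fixed periods $t=-T_0,\dots,T_1$. Each has covariates $X\in\mathbb R^d$, unobserved confounders $U\in\mathbb R^r$, and a treatment indicator $A$. The observed outcome $Y_t$ equals the untreated potential outcome $Y_t(0)$ unless $A=1$ and $t\ge0$. The target is
$$\gamma^*=\mathbb E[Y_0(0)\mid A=1].$$
The subscripts $\mathrm{pre}$ and $\mathrm{post}$ collect the periods $t<0$ and $t>0$.

**Assumption 1 (Linear Factor Model).** For every $t$,
$$Y_t(0)=V_t^\top U+b_t^\top X+\epsilon_t,$$
where $U$, $X$ and $\epsilon_t$ are square integrable and $\mathbb E[\epsilon_t]=0$. The blocks $(\epsilon_{\rm pre},\epsilon_0)$, $\epsilon_{\rm post}$ and $(U,X,A)$ are mutually independent, and $p=\mathbb E[A]\in(0,1)$.

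IKM write the independence of the errors from $(U,X,A)$ period by period. We read it jointly, as they do in the proof of their Theorem 1.

Stack the rows $V_t^\top$ and $b_t^\top$ into matrices $\mathbf V$ and $\mathbf B$, and set
$$F=\begin{bmatrix}U\\X\end{bmatrix},\quad W=\begin{bmatrix}Y_{\rm pre}\\X\end{bmatrix},\quad Z=\begin{bmatrix}Y_{\rm post}\\X\end{bmatrix},\quad Q=\begin{bmatrix}\mathbf V_{\rm pre}&\mathbf B_{\rm pre}\\0&I\end{bmatrix},\quad L=\begin{bmatrix}\mathbf V_{\rm post}&\mathbf B_{\rm post}\\0&I\end{bmatrix}.$$

**Assumption 2 (Rank).** The matrices $Q$ and $L$ have full column rank, and $M=\mathbb E[(1-A)FF^\top]$ is invertible.

Write $\hat{\mathbb E}_N$ for the sample average, and define the moment functions
$$m(\theta)=(1-A)Z(Y_0-W^\top\theta),\qquad g(\theta,\gamma)=A(W^\top\theta-\gamma).$$
The estimators of IKM are
$$\hat\theta=\arg\min_\theta\ \hat{\mathbb E}_N[m(\theta)]^\top\Omega_N\,\hat{\mathbb E}_N[m(\theta)]+\lambda\|\theta\|^2,\qquad \hat\gamma=\frac{\hat{\mathbb E}_N[AW^\top]\,\hat\theta}{\hat{\mathbb E}_N[A]}.\tag{1}$$

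**Assumption 3 (Tuning).** The penalty $\lambda=\lambda_N>0$ tends to zero. The positive definite matrix $\Omega_N$ converges in probability to a fixed positive definite matrix $\Omega$.

These are the conditions of IKM's Theorem 2, except that their positivity assumption is weakened to $0<p<1$. We maintain them throughout, and take $N$ large enough that $\lambda\le1$.

**Notation.** Norms are Euclidean or operator norms, and $S^+$ is the Moore–Penrose inverse of $S$. We put
$$J=(1-A)ZW^\top,\qquad K=\mathbb E[J],\qquad a=\mathbb E[AW],$$
and write $\hat K,\hat a,\hat p$ for the sample versions of $K,a,p$. The orthogonal projection onto $\ker K$ is $\Pi$, and $P=I-\Pi$. We use the rates
$$\kappa_N=(N\lambda)^{-1/2},\qquad \eta_N=\|\hat K-K\|+\|\Omega_N-\Omega\|.$$
Since $J$ is integrable, $\eta_N=o_p(1)$. For a positive and possibly random $r_N$, the symbol $O_p(r_N)$ means $r_N$ times a quantity bounded in probability.

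### 2.1 Special Example: Unit Fixed Effects

Let $Y_t(0)=U+\epsilon_t$, with $T_0=2$, $T_1=1$ and $\Omega_N=1$. Use the normalized sum and difference of the two pre-treatment outcomes as coordinates. The difference is pure noise, so $\hat K=(\hat k,\hat\nu)$, where $\hat k\to k\ne0$ and $\hat\nu=O_p(N^{-1/2})$. Solving (1) requires inverting
$$\begin{bmatrix}\hat k^2+\lambda&\hat k\hat\nu\\ \hat k\hat\nu&\hat\nu^2+\lambda\end{bmatrix}\ \overset{p}{\longrightarrow}\ \begin{bmatrix}k^2&0\\0&0\end{bmatrix}.$$
Now divide the second row and the second column by $\sqrt\lambda$. If $N\lambda\to\infty$, then
$$\begin{bmatrix}\hat k^2+\lambda&\hat k\hat\nu/\sqrt\lambda\\ \hat k\hat\nu/\sqrt\lambda&\hat\nu^2/\lambda+1\end{bmatrix}\ \overset{p}{\longrightarrow}\ \begin{bmatrix}k^2&0\\0&1\end{bmatrix},$$
which is invertible. Lemma 2 below is this calculation in general dimension.

### 2.2 Existing Analyses and Related Ideas

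**The original proof.** IKM compare the sample and population ridge inverses, whose norms can be of order $1/\lambda$. They use six supporting lemmas, including resolvent identities and bounds based on singular value decompositions. They split the error of $\hat\theta$ into nine terms and bound each one, then bound eight of them again after multiplying by $a^\top$. We know of no other proof of their expansion.

**Other work on nonunique solutions.** Babii and Florens (2017) study Tikhonov estimators in nonidentified Hilbert space models. Under source conditions, they prove asymptotic normality for functionals orthogonal to the null space. Escanciano and Li (2021) and Bennett et al. (2022) use penalized first stages for inference on identified functionals, and Deaner (2021) exploits the reduced rank in linear proxy models. These papers concern other estimators or settings and do not state the expansion proved here.

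**Rotation and rescaling.** Separating identified from unidentified directions is a classical device; see Phillips (1989). Direction-dependent normalizations appear in work on nearly singular designs (Knight and Fu, 2000) and nearly weak instruments (Antoine and Renault, 2009). The closest precedent we know is Karabiyik, Reese and Westerlund (2017), who rescale redundant factor proxies to handle an asymptotically singular moment matrix. Our contribution is to let the penalty set the scale, so that the penalty itself supplies the missing block of the limit.

Two auxiliary arguments are standard. Comparing objective values is routine in Tikhonov regularization (Engl, Hanke and Neubauer, 1996). Our proof of Theorem 4 is the Gauss–Markov argument for optimal weighting (Hansen, 1982).

## 3 Identification and the Null Space

Let $c=(V_0^\top,b_0^\top)^\top$. The set of bridge coefficients is $\Theta^*=\{\theta:Q^\top\theta=c\}$, which is nonempty by Assumption 2. For completeness we include IKM's identification result, with essentially their proof.

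**Theorem 1.** *We have $\mathbb E[m(\theta)]=0$ if and only if $\theta\in\Theta^*$. Every such $\theta$ satisfies $\mathbb E[g(\theta,\gamma^*)]=0$, so $\gamma^*$ is identified.*

Let $\theta^*$ be the element of $\Theta^*$ with the smallest norm, and abbreviate
$$m=m(\theta^*),\qquad g=g(\theta^*,\gamma^*),\qquad e=\hat{\mathbb E}_N[m].$$
The next lemma collects everything else we need from the factor model.

**Lemma 1.** *We have $\Pi\theta^*=0$ and $\Pi a=0$. The variables $g$, $m$ and $J\Pi$ are square integrable, and*
$$e,\quad \hat K\Pi,\quad \hat a-a\quad\text{are all }O_p(N^{-1/2}).$$

The reason is that $\Pi W$ contains only idiosyncratic noise, like the difference of outcomes in Section 2.1.

## 4 Regularized GMM via Rescaling

Put $\delta=\hat\theta-\theta^*$ and $H=\hat K^\top\Omega_N\hat K+\lambda I$. Since $\hat{\mathbb E}_N[m(\theta)]=e-\hat K(\theta-\theta^*)$, the first-order condition for $\hat\theta$ and the definition of $\hat\gamma$ give
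$$H\delta=\hat K^\top\Omega_Ne-\lambda\theta^*,\tag{2}$$
$$\hat p\,(\hat\gamma-\gamma^*)=\hat{\mathbb E}_N[g]+\hat a^\top\delta.\tag{3}$$
We analyze these identities with the symmetric matrix
$$D=P+\lambda^{-1/2}\Pi.$$
It stretches $\ker K$ and, by Lemma 1, fixes $a$ and $\theta^*$. It is used only in the analysis and never has to be estimated.

**Lemma 2 (Rescaling).** *Suppose $N\lambda\to\infty$, and let $\rho_N=\lambda+\kappa_N+\eta_N$. Then*
$$D\hat a=a+O_p(\rho_N),\qquad \hat KD=K+O_p(\rho_N),\qquad (DHD)^{-1}=(K^\top\Omega K)^++\Pi+O_p(\rho_N).$$

After substituting $H^{-1}=D(DHD)^{-1}D$ into (2) and (3), every factor has a finite limit. This gives the main theorem. Define
$$\Psi=a^\top(K^\top\Omega K)^+K^\top\Omega,\qquad \psi=\frac{g+\Psi m}{p}.$$

**Theorem 2.** *For every sequence $\lambda\to0$,*
$$\sqrt N(\hat\gamma-\gamma^*)=\frac1{\sqrt N}\sum_{i=1}^N\psi_i+O_p\!\left(\lambda\sqrt N+\frac1{\sqrt{N\lambda}}+\eta_N\right).\tag{4}$$
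*The term $\eta_N$ can be dropped whenever $\eta_N=O_p(N^{-1/6})$. Regardless of the rate of $\eta_N$, if $\lambda\sqrt N\to0$ and $N\lambda\to\infty$, then $\sqrt N(\hat\gamma-\gamma^*)$ converges in distribution to $\mathcal N(0,\sigma^2(\Omega))$, where $\sigma^2(\Omega)=\mathbb E[\psi^2]$.*

For example, if $(U,X)$ has finite fourth moments and $\Omega_N$ is fixed or $\sqrt N$-consistent, then $\eta_N=O_p(N^{-1/2})$. The remainder is then exactly the one printed in IKM.

Our proof of Theorem 2 does not require consistency of $\hat\theta$. The rate in IKM's Lemma 5 nevertheless follows from the same rescaling.

**Lemma 3.** *We have $\delta=O_p\big(\lambda+(N\lambda)^{-1}+N^{-1/2}\big)$. If $N\lambda\to\infty$, then also $P\delta=O_p(\lambda+N^{-1/2})$.*

For inference, IKM use the plug-in variance estimator $\hat\sigma^2=\hat{\mathbb E}_N[\hat\psi^2]$, where
$$\hat\psi=\frac{g(\hat\theta,\hat\gamma)+\hat\Psi\, m(\hat\theta)}{\hat p},\qquad \hat\Psi=\hat a^\top H^{-1}\hat K^\top\Omega_N.$$
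The following theorem justifies it without their fourth-moment condition on $\psi$.

**Theorem 3.** *If $\lambda\sqrt N\to0$ and $N\lambda\to\infty$, then $\hat\sigma^2\to\sigma^2(\Omega)$ in probability. If also $\sigma^2(\Omega)>0$, then the interval $\hat\gamma\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt N$ covers $\gamma^*$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

Finally, the usual choice of weighting matrix remains optimal.

**Theorem 4.** *If $\Sigma=\mathbb E[mm^\top]$ is invertible, then $\sigma^2(\Omega)\ge\sigma^2(\Sigma^{-1})$ for every positive definite $\Omega$.*

## 5 Discussions

**A Sharper Remainder.** We could equally well have stretched $\ker K$ by $-\lambda^{-1/2}$. Averaging the two choices cancels the error of first order in $\kappa_N$.

**Proposition 1.** *The remainder in (4) is $O_p\big(\lambda\sqrt N+(N\lambda)^{-1}+\eta_N\big)$.*

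When $\eta_N=O_p(N^{-1/2})$, this improves the best available bound from $N^{-1/6}$, at $\lambda=N^{-2/3}$, to $N^{-1/4}$, at $\lambda=N^{-3/4}$.

**Comparison with the Printed Statement.** IKM state (4) with $-\psi$ in place of $\psi$ and without $\eta_N$. Their proof takes $\hat K-K=O_p(N^{-1/2})$, which second moments do not guarantee. It also incurs an $o_p(1)$ error on replacing $\Omega_N$ by $\Omega$, which is omitted from the statement. The next result shows that no proof could avoid our corrections.

**Proposition 2.** *There are models satisfying all of IKM's conditions in which (4) fails if $\psi$ is replaced by $-\psi$, or if either summand of $\eta_N$ is deleted.*

## 6 Conclusions

When $N\lambda\to\infty$, regularized GMM for the minimal bridge function becomes a nonsingular problem once its null directions are measured on the scale of the penalty. This observation gives the asymptotic expansion, the rate for the bridge coefficients, and a consistent variance estimator. The factor structure enters only through Theorem 1 and Lemma 1, so the argument also applies to other linear moment models with those properties.

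## References

Antoine, B. and Renault, E. (2009). Efficient GMM with nearly-weak instruments. *The Econometrics Journal* 12, S135–S171.

Babii, A. and Florens, J.-P. (2017). Is completeness necessary? Estimation in nonidentified linear models. arXiv:1709.03473.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Escanciano, J. C. and Li, W. (2021). Optimal linear instrumental variables approximations. *Journal of Econometrics* 221. arXiv:1805.03275.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

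Imbens, G., Kallus, N. and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.

Karabiyik, H., Reese, S. and Westerlund, J. (2017). On the role of the rank condition in CCE estimation of factor-augmented panel regressions. *Journal of Econometrics* 197, 60–64.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *The Annals of Statistics* 28, 1356–1378.

Phillips, P. C. B. (1989). Partially identified econometric models. *Econometric Theory* 5, 181–240.

## Appendix A: Proofs

Sections A.1 and A.2 contain the complete proof of the main theorem.

### A.1 Proofs in Section 3

**Proof of Theorem 1.** Let $\epsilon_W$ and $\epsilon_Z$ be $\epsilon_{\rm pre}$ and $\epsilon_{\rm post}$ padded with $d$ zeros. Then
$$W=QF+\epsilon_W,\qquad Y_0(0)=c^\top F+\epsilon_0,\qquad (1-A)Z=(1-A)(LF+\epsilon_Z).$$
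By independence, $K=LMQ^\top$ and $\mathbb E[m(\theta)]=LM(c-Q^\top\theta)$. The first claim follows because $LM$ is injective. For $\theta\in\Theta^*$, the residual $Y_0(0)-W^\top\theta=\epsilon_0-\epsilon_W^\top\theta$ has mean zero and is independent of $A$. Hence $\gamma^*=\mathbb E[W^\top\theta\mid A=1]$. ∎

**Proof of Lemma 1.** Since $LM$ is injective, $\ker K=\ker Q^\top$. Thus $\Theta^*$ is a translate of $\ker K$, and its shortest element satisfies $\Pi\theta^*=0$. Also $\Pi Q=0$, so $\Pi W=\Pi\epsilon_W$ and $\Pi a=\Pi\,\mathbb E[A\epsilon_W]=0$. Each of
$$m=(1-A)Z\cdot(\epsilon_0-\epsilon_W^\top\theta^*),\qquad J\Pi=(1-A)Z\cdot(\Pi\epsilon_W)^\top$$
is a product of two independent square-integrable factors, the second with mean zero. So both are square integrable with mean zero. The variables $g$ and $AW$ are square integrable because $W$ is. Chebyshev's inequality gives the three rates. ∎

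### A.2 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** We have $Da=a$, $\|D\|\le\lambda^{-1/2}$ and $KP=K$. Lemma 1 therefore gives
$$D\hat a-a=D(\hat a-a)=O_p(\kappa_N),\qquad \hat KD-K=(\hat K-K)P+\lambda^{-1/2}\hat K\Pi=O_p(\rho_N).$$
Since $\lambda D^2=\Pi+\lambda P$ and $\rho_N=o_p(1)$,
$$DHD=(\hat KD)^\top\Omega_N(\hat KD)+\Pi+\lambda P=K^\top\Omega K+\Pi+O_p(\rho_N).$$
The symmetric matrix $K^\top\Omega K$ has null space $\ker K$. Hence $K^\top\Omega K+\Pi$ is invertible, with inverse $(K^\top\Omega K)^++\Pi$. The last claim follows because inversion is Lipschitz near an invertible matrix. ∎

**Proof of Theorem 2.** We show that
$$\sqrt N(\hat a^\top\delta-\Psi e)=O_p(\lambda\sqrt N+\kappa_N+\eta_N).\tag{5}$$
A sequence is bounded in probability if every subsequence has a further subsequence that is. So we may assume that $N\lambda$ either tends to infinity or is bounded.

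*Case 1: $N\lambda\to\infty$.* By (2),
$$\hat a^\top\delta=\hat\Psi e-\lambda\,\hat a^\top H^{-1}\theta^*.$$
Using $H^{-1}=D(DHD)^{-1}D$, $D\theta^*=\theta^*$, $\Pi a=0$ and Lemma 2, we get
$$\hat\Psi=(D\hat a)^\top(DHD)^{-1}(\hat KD)^\top\Omega_N=\Psi+O_p(\rho_N),\tag{6}$$
$$\hat a^\top H^{-1}\theta^*=(D\hat a)^\top(DHD)^{-1}\theta^*=O_p(1).$$
Since $\sqrt N e=O_p(1)$, this proves (5).

*Case 2: $N\lambda$ is bounded.* Now $\kappa_N$ is bounded away from zero, so it suffices to show that $\hat a^\top\delta=O_p(\kappa_N/\sqrt N)$. Comparing the objective in (1) at $\hat\theta$ and at $\theta^*$ gives
$$(e-\hat K\delta)^\top\Omega_N(e-\hat K\delta)+\lambda\|\hat\theta\|^2\le e^\top\Omega_Ne+\lambda\|\theta^*\|^2=O_p(1/N).$$
Hence $\hat K\delta=O_p(N^{-1/2})$ and $\delta=O_p(\kappa_N)$, and so
$$\hat KP\delta=\hat K\delta-\hat K\Pi\delta=O_p(\kappa_N/\sqrt N).$$
Because $K$ is injective on the range of $P$, there is a constant $s>0$ with $\|\hat KP\delta\|\ge(s-\eta_N)\|P\delta\|$. Thus $P\delta=O_p(\kappa_N/\sqrt N)$. The same bound follows for $\hat a^\top\delta=a^\top P\delta+(\hat a-a)^\top\delta$, which proves (5).

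To obtain (4), insert (5) into (3) and divide by $\hat p=p+O_p(N^{-1/2})$. Replacing $\hat p$ by $p$ in the leading term costs $O_p(N^{-1/2})$, and $N^{-1/2}\le\kappa_N$.

Finally, $\lambda\sqrt N\ge N^{-1/6}$ if $\lambda\ge N^{-2/3}$, and $\kappa_N\ge N^{-1/6}$ otherwise. So these two terms absorb $\eta_N$ when $\eta_N=O_p(N^{-1/6})$. Asymptotic normality follows from the central limit theorem, since $\psi$ has mean zero and finite variance and $\eta_N=o_p(1)$. ∎

### A.3 Remaining Proofs in Section 4

**Proof of Lemma 3.** We use the same two cases. If $N\lambda$ is bounded, Case 2 above gives $\delta=O_p(\kappa_N)=O_p(\kappa_N^2)$, as required. If $N\lambda\to\infty$, then (2) and Lemma 2 give
$$D^{-1}\delta=(DHD)^{-1}\{(\hat KD)^\top\Omega_Ne-\lambda\theta^*\}=O_p(N^{-1/2}+\lambda).$$
The same bound holds for $P\delta=PD^{-1}\delta$ and for $\hat K\delta=(\hat KD)D^{-1}\delta$. Multiplying (2) by $\Pi/\lambda$ then yields
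$$\Pi\delta=\lambda^{-1}(\hat K\Pi)^\top\Omega_N(e-\hat K\delta)=O_p\big((N\lambda)^{-1}+N^{-1/2}\big).$$
Adding $P\delta$ and $\Pi\delta$ finishes the proof. ∎

**Proof of Theorem 3.** Write $\|f\|_N=(\hat{\mathbb E}_N\|f\|^2)^{1/2}$. By the law of large numbers, this is $O_p(1)$ for $f=g,m,W,J\Pi$. Since $J$ is integrable, for each $\varepsilon>0$,
$$\mathbb P\big(\max_{i\le N}\|J_i\|>\varepsilon N\big)\le N\,\mathbb P(\|J\|>\varepsilon N)\to0.$$
Therefore $\|J\|_N^2\le\max_i\|J_i\|\cdot\hat{\mathbb E}_N\|J\|=o_p(N)$. Lemma 3 gives $\delta=o_p(1)$ and $P\delta=O_p(N^{-1/2})$, and Theorem 2 gives $\hat\gamma-\gamma^*=o_p(1)$. Hence
$$\|m(\hat\theta)-m\|_N=\|J\delta\|_N\le\|J\Pi\|_N\|\delta\|+\|J\|_N\|P\delta\|=o_p(1),$$
$$\|g(\hat\theta,\hat\gamma)-g\|_N\le\|W\|_N\|\delta\|+|\hat\gamma-\gamma^*|=o_p(1).$$
Together with (6) and $\hat p\to p$, these give $\|\hat\psi-\psi\|_N=o_p(1)$. So $\hat\sigma=\|\psi\|_N+o_p(1)\to\sigma(\Omega)$ in probability. Coverage follows from Theorem 2 and Slutsky's lemma. ∎

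**Proof of Theorem 4.** Since $A(1-A)=0$, we have $gm=0$, and so
$$p^2\sigma^2(\Omega)=\mathbb E[g^2]+\Psi\Sigma\Psi^\top.$$
For every $\Omega$, we have $\Psi K=a^\top P=a^\top$. Let $\Psi_*$ be the value of $\Psi$ at $\Omega=\Sigma^{-1}$. Then $(\Psi-\Psi_*)K=0$ and $\Sigma\Psi_*^\top=K(K^\top\Sigma^{-1}K)^+a$, so $(\Psi-\Psi_*)\Sigma\Psi_*^\top=0$. It follows that
$$\Psi\Sigma\Psi^\top-\Psi_*\Sigma\Psi_*^\top=(\Psi-\Psi_*)\Sigma(\Psi-\Psi_*)^\top\ge0,$$
which is the claim. ∎

### A.4 Proofs in Section 5

**Proof of Proposition 1.** If $N\lambda$ is bounded, then $\kappa_N=O(\kappa_N^2)$ and Theorem 2 suffices. Suppose $N\lambda\to\infty$. The function
$$f(x,B,S,\ell)=x^\top(B^\top SB+\Pi+\ell P)^{-1}B^\top S$$
is smooth near $(a,K,\Omega,0)$, where its value is $\Psi$. Put
$$u=(P\hat a,\ \hat KP,\ \Omega_N,\ \lambda),\qquad v=\lambda^{-1/2}(\Pi\hat a,\ \hat K\Pi,\ 0,\ 0).$$
By Lemma 1, $v=O_p(\kappa_N)$. The first equality in (6) holds with $D$ replaced by either of $P\pm\lambda^{-1/2}\Pi$, so $\hat\Psi=f(u+v)=f(u-v)$. Averaging the two Taylor expansions about $u$ gives
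$$\hat\Psi=f(u)+O_p(\kappa_N^2)=\Psi+O_p(N^{-1/2}+\eta_N+\lambda+\kappa_N^2).$$
Use this in place of (6) in the proof of Theorem 2. All terms of order $N^{-1/2}$ are absorbed, because $N^{-1/2}\le\lambda+\kappa_N^2$. ∎

**Proof of Proposition 2.** Take $r=1$, $d=0$, $T_0=1$ and $T_1=2$. Let $A\sim\mathrm{Bernoulli}(1/2)$, let $U\ge1$ be square integrable with mean $\mu$, and let $\epsilon_0,\epsilon_2$ be standard normal, all four independent. Set
$$Y_{-1}(0)=Y_1(0)=U,\quad Y_0(0)=\epsilon_0,\quad Y_2(0)=\epsilon_2,\quad \lambda=N^{-2/3},\quad \Omega_N=\begin{bmatrix}1&w_N\\w_N&1\end{bmatrix},$$
where $w_N\to0$. All of IKM's conditions hold, and $\lambda\sqrt N+\kappa_N=2N^{-1/6}$.

Here $\theta^*=\gamma^*=0$ and $\hat{\mathbb E}_N[\psi]=\mu e_1/M$. Both coordinates of $\sqrt N e$ have nondegenerate normal limits. In particular, (4) cannot hold for $-\psi$ as well as for $\psi$.

Let $\hat M=\hat{\mathbb E}_N[(1-A)U^2]$. Then $\hat K=(\hat M,O_p(N^{-1/2}))^\top$, so
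$$\hat\gamma=\frac{\hat a}{\hat p}\cdot\frac{\hat K^\top\Omega_Ne}{\hat K^\top\Omega_N\hat K+\lambda}=\frac{\mu(e_1+w_Ne_2)}{\hat M}+O_p(1/N).$$
The remainder in (4) is therefore
$$R_N=\frac{\mu}{\hat M}\left\{\frac{M-\hat M}{M}\sqrt N e_1+w_N\sqrt N e_2\right\}+O_p(N^{-1/2}).$$

First take $U=1$ and $w_N=N^{-1/8}$. Then $\hat K-K=O_p(N^{-1/2})$, but $N^{1/8}R_N$ has a nondegenerate normal limit. Hence $R_N$ is not $O_p(N^{-1/6})$, and $\|\Omega_N-\Omega\|$ cannot be deleted.

Next take $w_N=0$ and $\mathbb P(U^2>x)=x^{-8/7}$ for $x\ge1$. We use the stable limit theorem (Feller, 1971, Section XVII.5): for nonnegative i.i.d. variables whose tail is proportional to $x^{-\beta}$ for large $x$, with $1<\beta<2$, the centered sum divided by $N^{1/\beta}$ converges to a stable law without atoms. With $\beta=8/7$, this shows that $N^{1/8}(\hat M-M)$ has an atomless limit. So does $\sqrt Ne_1$, and hence their product does not tend to zero in probability. Again $R_N$ is not $O_p(N^{-1/6})$, so $\|\hat K-K\|$ cannot be deleted. ∎
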